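# NEAR-SHARP DIGIT COMPLEXITY OF SMOOTH CONVEX OPTIMIZATION IN FIXED DIMENSION $d\ge3$: EXPONENT 3/2 WITHOUT RANDOMNESS AND 1 WITH IT

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many binary digits of first-order information must be read to minimize a smooth convex function to accuracy $\varepsilon$ in fixed dimension $d\ge3$. An algorithm may inspect any digit of the value or gradient at any point, and only these inspections are charged. The known upper bound is of order $\log^2(1/\varepsilon)$, which is optimal for deterministic programs that must read each reply in full. We prove that, when digits can be selected, the deterministic complexity is $\log^{3/2}(1/\varepsilon)$ up to powers of $\log\log(1/\varepsilon)$. The randomized complexity is $\Theta(\log(1/\varepsilon))$. Both upper bounds use function values alone and extend to Lipschitz convex functions. Values are essential for deterministic algorithms: with gradient digits alone, the exponent returns to 2. The deterministic lower bounds allow unlimited time and memory. We also prove a version in which one fixed objective defeats an algorithm infinitely often.

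## 1 Introduction

In fixed dimension, a localization method gains $b$ bits of accuracy from $O(b)$ oracle replies of $O(b)$ bits each. It therefore reads about $b^2$ bits to produce an answer of length $O(b)$. Tsitsiklis & Luo (1987) showed that the square is necessary if numbers are transmitted as prefixes. Anonymous (2027) proved a fixed-instance version for programs that must scan every reply completely, obtaining the rate $\exp[-\Theta(\sqrt n)]$. That paper leaves open what happens when a program may skip parts of a reply or use randomness.

We answer both questions for the cost of reading, which is the resource on which those lower bounds rest. Our model is the bit oracle of Basu et al. (2023): one *probe* returns one chosen digit of the value or of a partial derivative.

Skipping the leading digits is tempting, because near the optimum they appear to be known already. However, the query may lie just beyond a steep wall of the function, where the low digits are misleading. The complexity is governed by the cost of excluding such a wall. A random perturbation of the query does this with $O(1)$ probes. A deterministic algorithm can spend $k$ probes to find a nearby point whose value contains a run of $k$ zeros. Each further probe then tests $k$ orders of magnitude at once. The total, $k+b/k$, is smallest at $k=\sqrt b$. We show that this price must be paid nearly $b$ times.

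**Contributions.** Let $b=\lceil\log_2(1/\varepsilon)\rceil$. For smooth convex objectives in fixed dimension $d\ge3$, we prove the following bounds on the number of probes.

| Algorithms | Lower bound | Upper bound |
|---|---|---|
| Deterministic, values and gradients | $\Omega_d(b^{3/2}/\log b)$ | $O_d(b^{3/2}\sqrt{\log b})$ |
| Deterministic, gradients only | $\Omega_d(b^2/\log b)$ | $O_d(b^2)$ |
| Randomized, values and gradients | $\Omega_d(b)$ | $O_d(b)$ |

- **The deterministic exponent.** To our knowledge, the first row gives the first deterministic upper bound for this oracle that is subquadratic in $b$, and the first lower bound that is superlinear in $b$.
- **Two polynomial separations.** Randomness saves a factor of about $\sqrt b$. For deterministic algorithms, value digits save about the same factor over gradient digits.
- **Rates on a fixed instance.** After $n$ probes, the best eventual error is $\exp(-n^{2/3+o(1)})$ deterministically, while randomization achieves $\exp(-\Omega_d(n))$ almost surely.

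The $O_d(b^2)$ and $\Omega_d(b)$ entries follow from standard arguments and are included for completeness.

## 2 Related Work

### 2.1 Upper Bounds

Basu et al. (2023, Theorem 11) obtained $O_d(b^2)$ for the bit oracle by reading every reply to $O_d(b)$ places. Linear dependence on $b$ is known when the oracle performs comparisons (Karabag et al., 2021) or when the sender may compute its messages (Vempala et al., 2020). In those models, the party holding a long number processes it at no cost.

Our algorithms follow level sets by means of inscribed ellipsoids and grids. This is a familiar approach to zeroth-order optimization in low dimension; see Nemirovski & Yudin (1983) and Hazan & Li (2016). The randomized algorithm uses the backtracking method of Feige et al. (1994). The deterministic algorithm advances on unverified information and checks it later, as do algorithms for searching sorted strings by character probes (Kosaraju, 1979; Andersson et al., 2000).

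### 2.2 Lower Bounds

The quadratic bounds of Tsitsiklis & Luo (1987) and Anonymous (2027) prescribe how a reply is consumed. Without such a rule, Basu et al. (2025) proved that convex feasibility needs $\Omega(d^2b)$ probes. Their bound is linear in $b$, and it holds even when a probe returns a whole coordinate. A superlinear bound must exploit the way numbers are divided into digits.

From Anonymous (2027) we take the strategy of freezing a function outside nested regions and passing to one limit objective. Our additions are a wall concealed by simultaneous Diophantine approximation, and a curved geometry in which such a wall can be concealed repeatedly.

## 3 Problem Setup and Computational Model

Let $\mathbb B$ be the closed Euclidean unit ball and let $F^*=\min F$. Logarithms are binary, $0<\varepsilon\le1/4$, and powers of two may have negative exponents. We use two classes of convex functions $F:\mathbb R^d\to\mathbb R$ having a minimizer in $\mathbb B$:

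- $\mathcal S_d$ contains those with a 1-Lipschitz gradient.
- $\mathcal L_d\supset\mathcal S_d$ contains those that are 3-Lipschitz on $2\mathbb B$.

A point $x$ is *$\varepsilon$-optimal* if $F(x)-F^*\le\varepsilon$.

A *probe* specifies $x\in\mathbb R^d$ and a field $y\in\{F(x),\partial_1F(x),\dots,\partial_dF(x)\}$. It asks either whether $y<0$, or for the *digit of weight $h$*, namely $\lfloor |y|/h\rfloor \bmod 2$, where $h$ is a power of two. Probes are adaptive. Computation, storage and the specification of $x$ are free.

The *$h$-signature* of $y$ is its sign bit together with its digit of weight $h$. We use two elementary facts.

- **(D1)** Numbers in the same open cell $(jh,(j+1)h)$ have equal $h$-signatures. Numbers in adjacent open cells have different ones.
- **(D2)** For powers of two $h<M$, the sign and the digits of weights $h,\dots,M/2$ determine $y$ modulo $M$ to within $h$. If two numbers agree in these bits, their difference is at distance less than $h$ from $M\mathbb Z$.

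By (D2), a difference of two values that is known to have magnitude at most $U$ can be found to accuracy $\eta\le U$ with $O(1+\log(U/\eta))$ probes.

## 4 Main Results

**Theorem 1 (Deterministic upper bounds).** *For every fixed $d\ge1$, a deterministic algorithm finds an $\varepsilon$-optimal point of every $F\in\mathcal L_d$ with $O_d(b^{3/2}\sqrt{\log b})$ value probes. On $\mathcal S_d$, $O_d(b^2)$ gradient probes also suffice.*

**Theorem 2 (Deterministic lower bounds).** *Fix $d\ge3$ and let $\varepsilon$ be sufficiently small. Every deterministic algorithm that finds an $\varepsilon$-optimal point of every $F\in\mathcal S_d$ makes $\Omega_d(b^{3/2}/\log b)$ probes in the worst case. If it probes only gradients, it makes $\Omega_d(b^2/\log b)$ probes.*

**Theorem 3 (Randomized complexity).** *For every fixed $d\ge1$, a randomized algorithm with $O_d(b)$ value probes finds an $\varepsilon$-optimal point of each $F\in\mathcal L_d$ with probability at least $1-\varepsilon$. As $\varepsilon\to0$, success probability $1/2$ on $\mathcal S_d$ requires $\Omega_d(b)$ probes.*

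An *anytime* algorithm probes indefinitely and reports a point $z_n$ after its $n$th probe.

**Theorem 4 (Rates on a fixed instance).**

*(a) Fix $d\ge1$. There are a deterministic and a randomized anytime algorithm, given only $d$, with the following guarantees. For every convex $F$ with a Lipschitz gradient and a minimizer, and for all sufficiently large $n$, they satisfy respectively*
$$F(z_n)-F^*\le \exp\!\big(-c_d\,n^{2/3}/\log^{1/3}n\big),\qquad F(z_n)-F^*\le e^{-c_dn}\quad\text{(almost surely)}.$$

*(b) Fix $d\ge3$. For every deterministic anytime algorithm there is one $F\in\mathcal S_d$ such that, for infinitely many $n$,*
$$F(z_n)-F^*\ge\exp\!\big(-C_d\,(n\log n)^{2/3}\big).$$

## 5 Upper Bounds: Level Sets from Few Digits

We reduce optimization to estimating values on a grid of constant size, and then give two ways to do this cheaply. The three lemmas of this section are proved in Appendix A.

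### 5.1 Algorithm Overview

A *frame* is a triple $(c,B,\Delta)$ in which $B$ is invertible, $c+B\mathbb B\subseteq\mathbb B$, and the *scale* $\Delta\le8$ is a power of two. Put
$$G(y)=\frac{F(c+By)}{\Delta},\qquad f(y)=\begin{cases}G(y)-G(0),&c+By\in\mathbb B,\\+\infty,&\text{otherwise,}\end{cases}\qquad f^*=\min f\le0 .$$
Digits of $G$ are digits of $F$. Define constants depending only on $d$:
$$R=2d+2,\qquad H=4\sqrt d\,R,\qquad a=\frac1{128\sqrt d\,(H+2)},\qquad a_1=\frac{a^2}{8R}.$$
Fix a power of two $\zeta$ with $(1+\sqrt d)\zeta\le a_1^2/(4R)$. A frame is

- *safe* if $f(\pm e_i/2)\le2$ for every $i$;
- *admissible* if it is safe and $\{f\le f^*+1/8\}\subseteq R\mathbb B$;
- *valid* if $f\le f^*+1$ on $\mathbb B$ and $\{f\le f^*+1/4\}\subseteq2d\,\mathbb B$.

A valid frame is admissible, and its center $c$ is $\Delta$-optimal. The frame $(0,I,8)$ is valid.

Let $Y=\zeta\mathbb Z^d\cap R\mathbb B\cap\operatorname{dom}f$. A point $y\in Y$ is *deep* if $y+\zeta\mathbb B\subseteq R\mathbb B$ and $f\le3$ on $y+\zeta\mathbb B$. A *survey* assigns numerical labels to some points of $Y$. It is *accurate* if each label is within $1/64$ of $f$, and *complete* if all deep points are labelled.

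Let $m$ be the least label. The following operations use no probes.

- **Check** passes if all points $\pm e_i/2$ have labels at most $3/2$, and every point with label at most $m+3/16$ lies in $2d\,\mathbb B$.
- **Refine$(\omega)$** forms the convex hull of the points with label at most $m+3\omega/8$, and finds its inscribed ellipsoid $y_c+A\mathbb B$ of largest volume. It returns the frame $(c+By_c,BA,\omega\Delta)$. It is undefined if the hull has empty interior.

**Lemma 5 (Checking and refining).**

*(a) Given an accurate complete survey, a valid frame passes Check, and a frame that passes Check is admissible.*

*(b) Suppose the frame is admissible and an accurate survey labels all deep points outside a convex set $\Pi$. If $\Pi$ contains no ball of radius $a_1$, then Refine$(1/2)$ returns a valid frame.*

*(c) Suppose the frame is admissible, $\omega\le1/2$ is a power of two, and $\{f\le f^*+\omega/4\}$ contains a ball of radius $a_1$. Given a complete survey with errors at most $\omega/16$, Refine$(\omega)$ returns a valid frame.*

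Since $|f|\le6/\Delta$ on $Y$, we can label all of $Y$ to accuracy $\eta\le1/64$ with $O_d(\log(1/(\eta\Delta)))$ probes. We call this a *full survey*. Using one at every scale would cost order $b^2$.

### 5.2 Deterministic Surveys and Delayed Verification

Suppose $G(p)$ exceeds a multiple of $h$ by at most $2^{-k-1}h$. Then any decrease between $2^{-k-1}h$ and $h/2$ changes its $h$-signature. Such a point can be found by bisection wherever $G$ has a moderate slope. This gives the following *quick survey*.

**Lemma 6 (Quick survey).** *For every integer $k\ge1$, there is a deterministic survey using $O_d(k+\log(8/\Delta)/k)$ value probes. In every admissible frame it is accurate, and it labels all deep points outside the plateau $\Pi=\{f\le f^*+2^{-k}\}$.*

The quick survey may mistake a plateau for a wall. A thin plateau is harmless by Lemma 5(b). A thick plateau lets us skip about $k$ scales by Lemma 5(c). Algorithm 1 makes progress in both cases.

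> **Algorithm 1: one block, starting from a valid frame $\mathcal F_0$**
>
> 1. For $i=0,\dots,k-1$, obtain $\mathcal F_{i+1}$ from $\mathcal F_i$ by a quick survey and Refine$(1/2)$.
> 2. Call a frame *confirmed* if it passes Check with a full survey. An undefined frame and its successors are unconfirmed.
> 3. If $\mathcal F_k$ is confirmed, apply Refine$(1/2)$ to it with the full survey and return the result.
> 4. Otherwise, use binary search to find $i$ with $\mathcal F_i$ confirmed and $\mathcal F_{i+1}$ unconfirmed.
> 5. Take a full survey of $\mathcal F_i$ to accuracy $2^{-k-2}$ and return the result of Refine$(2^{2-k})$.

*Proof of Theorem 1.* Take $k=\lceil\sqrt{b\log b}\rceil+3$. By Lemma 5(a), $\mathcal F_0$ is confirmed and every confirmed frame is admissible. Step 3 therefore returns a valid frame, by Lemma 5(b) with $\Pi=\varnothing$.

In step 4, $\mathcal F_i$ is admissible and $\mathcal F_{i+1}$ is not valid. By Lemmas 6 and 5(b), the plateau of $\mathcal F_i$ must contain a ball of radius $a_1$. Step 5 then returns a valid frame by Lemma 5(c).

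Each block thus multiplies the scale by at most $2^{2-k}$, and $O(b/k)$ blocks reach scale $\varepsilon$. A block uses $k$ quick surveys costing $O_d(k)$ each and $O(\log k)$ full surveys costing $O_d(b)$ each. The total is
$$O_d\!\left(\frac bk\,(k^2+b\log k)\right)=O_d\big(b^{3/2}\sqrt{\log b}\big).$$

For the gradient bound, run the center-of-gravity method from $2\mathbb B$. At each centroid $x$, read an approximate gradient $\tilde g$ with error at most $\eta=\varepsilon^2/1000$. If $\|\tilde g\|\le\varepsilon/4$, then $x$ is $\varepsilon$-optimal. Otherwise, cocoercivity gives $\langle\nabla F(x),x-x^*\rangle\ge\|\nabla F(x)\|^2\ge\varepsilon^2/64$ for a minimizer $x^*\in\mathbb B$. The cut with normal $\tilde g$ then retains $x^*+\eta\mathbb B$. Each cut removes at least a $1/e$ fraction of the volume (Grünbaum, 1960), so there are $O_d(b)$ cuts, each costing $O_d(b)$ probes. ∎

### 5.3 Random Surveys and Backtracking

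Beyond a steep wall, a small random displacement spreads the value across its residues. This detects the wall without reading the leading digits.

**Lemma 7 (Random survey).** *For every $\pi_0>0$, there is a randomized survey using $O_{d,\pi_0}(1)$ value probes that is correct with probability at least $1-\pi_0$. Here "correct" means that it is accurate and complete if the frame is safe, and that it fails Check otherwise.*

*Proof of Theorem 3.* Let $\beta=1/(4d+4)$, $\pi_0=4^{-1/\beta}$ and $J=(b+3)/\beta$. Keep a stack of frames whose root $(0,I,8)$ is never removed. In each of $J$ iterations, take a fresh random survey of the top frame. If Check passes and Refine$(1/2)$ is defined, push its output. Otherwise pop.

Consider the number of valid frames minus the number of invalid frames above the root. By Lemma 5, a correct iteration either pushes a valid frame or pops an invalid one, so it raises this difference by one. An incorrect iteration lowers it by at most one. The probability of at least $\beta J$ incorrect iterations is at most $2^J\pi_0^{\beta J}=2^{-J}\le\varepsilon$.

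Outside that event, at least $(1-2\beta)J$ of the at most $J$ frames above the root are valid. At most $b+3=\beta J$ of them have scale above $\varepsilon$. Hence more than a $d/(d+1)$ fraction of all centers above the root are $\varepsilon$-optimal.

Output a centerpoint of these centers: a point such that every closed halfspace containing it contains at least a $1/(d+1)$ fraction of them (Rado, 1946). It cannot be strictly separated from the closed convex set of $\varepsilon$-optimal points, so it belongs to that set.

For the lower bound, take $F(x)=\frac12\|x-x^*\|^2$ with $x^*$ uniform in a $3\sqrt\varepsilon$-separated subset of $\mathbb B$ of size at least $(3\sqrt\varepsilon)^{-d}$. No point is $\varepsilon$-optimal for two of these functions. For each random seed, $n$ probes allow at most $2^n$ outputs. Thus $2^n\ge\frac12(3\sqrt\varepsilon)^{-d}$. ∎

### 5.4 Anytime Convergence

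*Proof of Theorem 4(a).* In epoch $m=1,2,4,\dots$, minimize $F_m(x)=2^{-4m}F(2^mx)$ to accuracy $2^{-5m}$ and report $2^m$ times the output. Abandon an epoch if it exceeds its probe bound or cannot continue. Digits of $F_m$ are digits of $F$, and $F_m\in\mathcal S_d$ for all large $m$.

For large $m$, the report held during epoch $2m$ therefore has gap at most $2^{-m}$. In the randomized case this holds almost surely, by the Borel–Cantelli lemma. The number of probes through epoch $2m$ is $O_d(m^{3/2}\sqrt{\log m})$ or $O_d(m)$, respectively. Solving for $m$ gives the two rates. ∎

## 6 Lower Bounds: Concealed Walls

The notation of this section and Appendix B is independent of Section 5.

### 6.1 Construction Overview

The adversary works in phases of $k$ probes. During a phase it answers according to a gentle linear slope that descends into a steep paraboloid. Afterwards it selects an unprobed spot on the paraboloid and adds a wall that moves the minimizer there. The strength of the wall is chosen so that no probed digit changes.

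A random offset keeps each relevant value at relative distance $2^{-O(k)}$ from a digit boundary. Dirichlet's theorem then finds a suitable strength within a range of $2^{O(k^2)}$. Because the new minimizer again lies on a steep curved boundary, the same range is available in the next phase. Each phase uses only $O(\log k)$ bits of accuracy. We can therefore take $k\approx\sqrt b$ and run about $b/\log b$ phases.

A third coordinate, which is extremely compressed, dominates all partial derivatives. It prevents their sign bits from revealing the wall.

### 6.2 States and Phases

Let $k$ be a power of two, sufficiently large in terms of $d$. Put $Q=2^{5k}$ in general, and $Q=2^{10}$ if only gradients are probed. Set
$$\gamma=\frac{1}{2^{12}k},\quad r=\frac\gamma{32},\quad N=\frac{128}{r^2},\quad \xi=2^{-3k},\quad \Gamma=2^{4k}Q^k,\quad T=\Big\lfloor\frac{\log\Gamma}{\log N}\Big\rfloor .$$

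*Local coordinates* $v=(s,u,z)$ are affine functions of $x$. The pair $(s,u)$ is an invertible affine function of $(x_1,x_2)$, and $z=\Lambda(x_1+\dots+x_d)$ for a power of two $\Lambda$. We will ensure that
$$|\partial_is|,\ |\partial_iu|\le\Gamma^2,\qquad\Lambda\ge\Gamma^4.\tag{1}$$

A *state* $(F,v,c,\delta)$ consists of local coordinates, a convex $C^1$ function $F$ that depends on $x$ through $v$, a level $c\in[1/4,1/2]$, and a power of two $\delta\le\Gamma^{-2}$. Write $t_+=\max\{t,0\}$ and define
$$\Phi(v)=4+|u|+z^2+\Gamma(u+s^2+z^2+3)_+,$$
$$K=\{x:v\in[-4,4]^3\},\qquad D=\{x:F\le c+\delta\Phi(v)\}.$$
We require that $F$ agree with all answers given so far, and that:

- **(I1)** $F\le c-6\delta$ on $K$. In particular, $K\subseteq D$.
- **(I2)** $D$ contains no point probed so far.
- **(I3)** $c\in\delta\mathbb Z$, and $\operatorname{dist}(y,h\mathbb Z)\ge h/(8N)$ for all $y\in[c-5\delta,c+6\delta]$ and all powers of two $h\in[N\delta,1]$.

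Let $\chi(t)=|t|$ for $|t|\ge1$ and $\chi(t)=(1+t^2)/2$ otherwise. Define
$$\operatorname{smax}(p,p')=\tfrac12\big(p+p'+\chi(p-p')\big).$$
This function is convex and nondecreasing in each argument, and it lies between $\max$ and $\max+1/4$. When $|p-p'|\ge1$, it agrees with $\max$ in value and gradient.

Let $\psi(t)$ equal $0$ for $t\le\gamma$, $(t-\gamma)^2/(4\gamma)$ on $[\gamma,3\gamma]$, and $t-2\gamma$ for $t\ge3\gamma$. It is convex and $C^1$, with $0\le\psi'\le1$ and $(t-2\gamma)_+\le\psi(t)\le t_+$.

A phase chooses $\kappa\in[\gamma,2\gamma]$, $\theta\in[0,1]$, $\alpha\in[1/2,3/4]$ and $\lambda\in[0,\Gamma]$. Put
$$\varphi=\theta-u+\kappa z,\qquad q=u-\theta+s^2+z^2,$$
$$\sigma=s-\alpha,\qquad w=u-\theta+\alpha^2,\qquad W=\psi(w-\sigma).$$
Here $\varphi$ is the slope, $q=0$ is the paraboloid, and $W$ is the wall. The next function is
$$P=\operatorname{smax}(\varphi+\lambda W,\ \Gamma q+2),\qquad F^+=c+\delta\operatorname{smax}\big((F-c)/\delta,\ P\big).\tag{2}$$
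It is convex and $C^1$, and $F^+\ge F$.

**Lemma 8 (Concealment).** *From any state satisfying (1), the adversary can answer $k$ further probes and then fix parameters, with $\lambda\ge2$, so that $F^+$ agrees with all answers given so far. Moreover, the slab $|s-\alpha|<200\gamma$ contains neither these $k$ probed points nor the algorithm's resulting report.*

The next coordinates and level are
$$s'=\frac{\sigma}{2r},\quad u'=\frac{w+2\alpha\sigma}{r^2}+133,\quad z'=\frac z{2r},\qquad \delta'=\frac\delta N,\quad c'=c+\delta(\alpha^2+\omega),$$
where $\omega\in[\gamma,2\gamma]$ is chosen so that $c'\in\delta'\mathbb Z$.

**Lemma 9 (Renewal).** *The tuple $(F^+,v',c',\delta')$ satisfies (I1)–(I3). Its set $D'$ lies in $K\cap\{|s-\alpha|<200\gamma\}$.*

### 6.3 Probe Costs and the Lower Bound

A *stage* consists of $T$ phases. It starts from coordinates with $|\partial_is|,|\partial_iu|\le\Gamma$ and $\Lambda=\Gamma^4$, and from $\delta=\Gamma^{-C}$, where $C>10$ is a large absolute integer. Its seed function is
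$$E=c+\delta\big(\Gamma^2\operatorname{dist}(v,[-4,4]^3)^2-6\big).\tag{3}$$
Each phase increases $\Lambda$ and multiplies the bounds on the coordinate derivatives by at most $N$. Since $N^T\le\Gamma$, condition (1) holds throughout the stage.

**Lemma 10 (Smoothness).** *A stage started from $F=E$ changes the function only in $Z=\{\|v\|\le14\}$, where $v$ denotes its initial coordinates. For sufficiently large $C$, all its functions have 1-Lipschitz gradients.*

*Proof of Theorem 2.* Start with $s=16x_1$, $u=16x_2$, $c=\delta\lfloor1/(3\delta)\rfloor$ and $F=E$. Properties (I1) and (I2) are immediate. Property (I3) follows from $\operatorname{dist}(1/3,h\mathbb Z)=h/3$ for powers of two $h\le1$. All later levels lie in $[c,c+\delta]\subset[1/4,1/2]$.

Run one stage against an algorithm that makes at most $kT$ probes, adding dummy probes if necessary. The final function is coercive in $v$, and its minimum is attained in the initial set $K$. Every $v\in[-4,4]^3$ comes from a point of $\mathbb B$: take $x_3=z/\Lambda-x_1-x_2$ and $x_i=0$ for $i>3$. By Lemma 10, the final function belongs to $\mathcal S_d$.

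The output lies outside the final set $D$ by Lemmas 8 and 9. Since $\Phi\ge4$, property (I1) shows that its gap exceeds $10\,\delta N^{-T}>\Gamma^{-C-1}$.

Choose $k$ to be the largest power of two with $\Gamma^{-C-1}\ge\varepsilon$. Then $T=\Theta(b/\log b)$. In general $\log\Gamma=5k^2+4k$, so $k=\Theta(\sqrt b)$. With gradients only, $\log\Gamma=14k$, so $k=\Theta(b)$. In both cases more than $kT$ probes are necessary. ∎

Appendix B proves the three lemmas, and joins infinitely many stages to prove Theorem 4(b).

## 7 Discussion and Limitations

The square in the known lower bounds depends on the rule for consuming replies. When digits can be selected, the deterministic reading cost has exponent $3/2$ in every fixed dimension $d\ge3$, and the randomized cost has exponent 1.

Our upper bounds count probes only. They use exact digits and real query points, and their constants grow at least exponentially with $d$. They do not improve the total bit work in the model of Anonymous (2027), where arithmetic and writing queries are also charged. That version of the question remains open.

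A factor of $\log^{3/2}b$ separates our main deterministic bounds. In dimension one, bisection on the sign of $F'$ uses $O(b)$ probes. In dimension two, the proof of Theorem 2 with $z$ deleted gives $\Omega(b^{3/2}/\log b)$ for value probes, but we do not know the deterministic complexity when gradient signs are also available. We also leave open the randomized complexity with gradients only.

## A Proof of the Upper Bounds

### A.1 Geometry of Frames: Lemma 5

In a safe frame, convexity gives $f\le2$ on the ball of radius $1/(2\sqrt d)$ about zero. Since $f(0)=0$, it also gives $f(y)\ge-4\sqrt d\,\|y\|$. Thus $f\ge-H$ on $R\mathbb B$.

Let $t=1/(64(H+2))$ and $y\in R\mathbb B\cap\operatorname{dom}f$. Taking convex combinations of $y$ with that small ball shows:

> **(G)** The ball $(1-t)y+a\mathbb B$ lies in $R\mathbb B$ and within distance 1 of $y$. On it, $f\le(1-t)f(y)+2t\le f(y)+1/64$.

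Also, every ball of radius at least $(1+\sqrt d)\zeta$ in $R\mathbb B\cap\{f\le3\}$ contains a deep point.

**Part (a).** In a valid frame, the points $\pm e_i/2$ are deep and have $f\le1$. Applying (G) at a minimizer gives $m\le f^*+2/64$. A label at most $m+3/16$ then implies $f\le f^*+15/64$, so the point lies in $2d\,\mathbb B$. Hence Check passes.

Conversely, suppose Check passes. The frame is safe, so zero is deep and $m\le1/64$. A point $y_0$ with the least label lies in $2d\,\mathbb B$ and has $f^*\le f(y_0)\le m+1/64$.

Suppose some point outside $R\mathbb B$ has $f\le f^*+1/8$. The segment joining it to $y_0$ contains a point of norm $R$ with $f\le m+9/64$. By (G), there is a deep point of norm at least $R-1>2d$ with label at most $m+11/64$. This contradicts Check.

**A common claim for (b) and (c).** Suppose the labels have errors at most $\omega/16$, and $S=\{f\le f^*+\omega/4\}\subseteq R\mathbb B$ contains a ball of radius $\rho$. Suppose also that every ball of radius $\rho^2/(4R)$ in $S$ contains a labelled point. We claim that Refine$(\omega)$ returns a valid frame.

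We have $f^*-\omega/16\le m\le f^*+5\omega/16$. The hull $\mathcal H$ formed by Refine therefore contains all labelled points of $S$, and $f\le f^*+3\omega/4$ on $\mathcal H$. This gives the first validity condition.

For $y\in S$, contract the ball of radius $\rho$ towards $y$ by the factor $\rho/(4R)$. The image lies in $S$ and within distance $\rho/2$ of $y$, and it contains a labelled point. Hence
$$S\subseteq\mathcal H+(\rho/2)\mathbb B.$$
Comparing support functions shows that $\mathcal H$ contains a ball of radius $\rho/2$. By the theorem of John (1948), $\mathcal H\subseteq y_c+dA\mathbb B$. Thus $(\rho/2)\mathbb B\subseteq dA\mathbb B$ and $S\subseteq y_c+2dA\mathbb B$. This is the second validity condition.

**Part (b).** Take $\omega=1/2$ and $\rho=a$, as (G) permits. Consider a ball of radius $a^2/(4R)=2a_1$ in $S$. The grid points within $2a_1-\zeta$ of its center are deep. Their hull contains a ball of radius $2a_1-(1+\sqrt d)\zeta\ge a_1$. They cannot all lie in $\Pi$, so one is labelled.

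**Part (c).** Take $\rho=a_1$. Every ball of radius $a_1^2/(4R)$ in $S$ contains a deep point. ∎

### A.2 The Quick Survey: Lemma 6

Let $2^\ell=8/\Delta$. Since $\|B\|\le1$, the function $G$ is $2^\ell$-Lipschitz on $\operatorname{dom}f+\mathbb B$. Choose an integer $w=k+O_d(1)$ with
$$2^w\ge\max\{2(H+3)/\zeta,\ 2^{k+1}R\sqrt d\},$$
and set $s_0=2^{-\ell}\zeta/8$. For each $y\in Y$ and each $e\in\{\pm e_1,\dots,\pm e_d\}$, run this test.

1. Compare the signatures of $G(y)$ and $G(y+s_0e)$ at the weights $2^{-w}s_0,\dots,2^ws_0$. Reject if they all agree. Otherwise let $h$ be a weight at which they differ.
2. Put $\nu=2^{-k-w-3}h$. Bisect $[0,s_0]$, keeping endpoints with different $h$-signatures, until the interval is $[s,s+\nu]$. Let $p=y+(s+2\nu)e$.
3. Read $G(p)$ modulo $h$ to within $2^{-w-2}\nu$. Reject unless the digits prove that $jh<G(p)\le jh+2^{-k-1}h$ for some integer $j$.
4. Put $t_i=2^{-ki-2w}\nu/(4R)$ for $0\le i\le I=\lceil\ell/k\rceil$. Accept if every $G((1-t_i)p)$ has the same $h$-signature as $G(p)$.

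The ratio $s_0/\nu$ is a power of two between $2^{k+3}$ and $2^{k+2w+3}$. The test therefore uses $O(w+\ell/k)$ probes. Also $\|p-y\|\le2s_0$ and $\|p\|\le2R$.

**Acceptance bounds the value.** The function $g(t)=G(p)-G((1-t)p)$ is concave with $g(0)=0$, so $g(t)/t$ is nonincreasing. The Lipschitz bound gives $g(t_I)\le2^\ell\cdot2Rt_I\le h/2$.

Suppose $g(t_i)\le h/2$. If $g(t_i)>2^{-k-1}h$, then $G((1-t_i)p)$ lies in the open cell just below that of $G(p)$, and step 4 rejects by (D1). Hence acceptance implies $g(t_i)\le2^{-k-1}h$. For $i\ge1$, concavity then gives $g(t_{i-1})\le2^kg(t_i)\le h/2$.

By induction, $g(t_0)\le2^{-k-1}h=2^{w+2}\nu$. Therefore
$$f(y)\le g(1)+1\le g(t_0)/t_0+1\le2^{3w+4}R+1 .$$
In an admissible frame we also have $f(y)\ge-H$. Each accepted point can thus be labelled accurately with $O_d(k)$ more probes. We label exactly the points accepted for some $e$.

**Deep points outside the plateau are accepted.** Let $y$ be such a point in an admissible frame. The oscillation of $G$ on $y+\zeta\mathbb B$ is at most $H+3$, so $G$ is $2^w$-Lipschitz on $y+(\zeta/2)\mathbb B$. Every point used by the test lies in this smaller ball.

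A minimizer lies within distance $2R$ of $y$, so a subgradient at $y$ has norm at least $2^{-k}/(2R)$. For one of the directions $e$, the function $G(y+se)$ therefore has slope in $[2^{-w},2^w]$ for $0\le s\le\zeta/2$.

For this direction, step 1 succeeds by (D2). After step 2, some multiple $jh$ lies in the closed interval between the two endpoint values. Hence
$$2^{-w}\nu\le G(p)-jh\le2^{w+1}\nu,$$
and step 3 passes. Finally, $|g(t_i)|\le2^w\cdot2Rt_0=2^{-w}\nu/2$. All values in step 4 stay in the same open cell, and the test accepts. ∎

### A.3 The Random Survey: Lemma 7

Let $M\ge8(H+2)$ be a power of two and put $M'=MR/\zeta$. A trial at $y\in Y$ draws $t$ uniformly from $[0,\zeta/R]$ and reads
$$g(t)=G((1+t)y)-G(0)$$
modulo $M$ to within 1. It passes if the reading is within $H+1$ of $M\mathbb Z$. At a deep point of a safe frame, $|g(t)|\le H$, so every trial passes.

Suppose $f(y)>M'$. Then $g$ is convex with slope at least $M'$. A passing trial requires $g(t)$ to lie in one of the bands $[jM-M/8,\ jM+M/8]$. Every band visited after the first is preceded by a gap three times as wide, crossed at no greater speed. These bands occupy at most a quarter of the range of $t$. The first band occupies length at most $M/(4M')=\zeta/(4R)$. So a trial passes with probability at most $1/2$.

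Run $\lceil\log(|Y|/\pi_0)\rceil$ trials at each point. Give every point that passes all of them a label in $[-M',M']$. By (D2), this label can be made accurate whenever $|f(y)|\le M'$.

With probability at least $1-\pi_0$, no point with $f(y)>M'$ is labelled. Then $f$ exceeds no label by more than $1/64$, so an unsafe frame fails Check. In a safe frame, $f\ge-H\ge-M'$ on $Y$, so the survey is accurate and complete. ∎

## B Proof of the Lower Bounds

### B.1 Concealing the Wall: Lemma 8

**1. Earlier answers.** For all parameter values,
$$\varphi\le2+|u|+z^2,\qquad W\le(u+\alpha^2+\alpha-s)_+\le(u+s^2+z^2+3)_+ .$$
Hence $P\le\Phi-1$, and $F^+=F$ on the open complement of $D$. By (I2), all earlier answers are preserved.

**2. Choice of $\kappa$.** Let $A=\delta\gamma\Lambda$, which is a power of two. The numbers
$$y_i=\delta\,\partial_i\varphi=\delta\kappa\Lambda-\delta\,\partial_iu$$
are positive by (1). They do not depend on $\theta$, and they coincide for $i\ge3$. We choose $\kappa$ so that
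$$\operatorname{dist}(y_i,h\mathbb Z)\ge h/256\quad\text{for all $i$ and all powers of two }h\le A.\tag{4}$$

Start with the interval $[A,2A]$ of possible values of $\delta\kappa\Lambda$. Split the current interval, of length $h_n=16^{-n}A$, into sixteen equal closed parts. For each $i\le3$, the condition $\operatorname{dist}(y_i,h_n\mathbb Z)<h_n/32$ holds somewhere on at most two parts. Keep a part on which it never holds for any $i$, and repeat. The limit satisfies (4), because each power of two $h\le A$ lies in some $[h_n,8h_n]$.

**3. Answers and choice of $\theta$.** With $\lambda=0$, the function $F^+$ depends only on $\theta$. Answer each probe so as to keep at least half the measure of the consistent values of $\theta$. After $k$ probes, their measure is at least $2^{-k}$.

For each probed point $x$, discard the values of $\theta$ with $|q(x)|<\xi$. They have measure at most $2\xi$.

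For each value probe of weight $h$, also discard those for which $c+\delta\varphi(x)$ is at distance less than $\xi\min\{\delta,h\}$ from $h\mathbb Z$. This number has slope $\delta$ in $\theta$, so the discarded measure is at most
$$(\delta/h+2)\cdot2\xi\min\{\delta,h\}/\delta\le6\xi .$$
Since $8k\xi<2^{-k}$, a consistent $\theta$ remains. Fix it. Using (I3) when $h\ge N\delta$, we obtain
$$\operatorname{dist}(c+\delta\varphi(x),h\mathbb Z)\ge\xi h/N\tag{5}$$
for every value probe at $x\in K$ of weight $h\le1$. Here we used $-5\le\varphi\le6$ on $K$.

**4. Choice of $\alpha$.** The $k+2$ numbers $\alpha=1/2+400\gamma i$, for $0\le i\le k+1$, lie in $[1/2,3/4]$ and give disjoint slabs. Choose one whose slab avoids the $k$ probed points and the report.

**5. Choice of $\lambda$.** If probe $j$ is at $x_j$ with weight $h_j$, let $\beta_j$ be $\delta W(x_j)/h_j$ or $\delta\,\partial_iW(x_j)/h_j$, according to its field. For a sign probe let $\beta_j=0$.

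Dirichlet's simultaneous approximation theorem gives an integer $1\le n\le Q^k$ such that every $n\beta_j$ is within $1/Q$ of an integer. Set $\lambda=2n$. Then
$$2\le\lambda\le2^{1-k}\xi\Gamma,\qquad\operatorname{dist}(\lambda\beta_jh_j,\ 2h_j\mathbb Z)\le2h_j/Q.\tag{6}$$

**6. The answers survive.** Fix a point $x$ probed in this phase. If $w-\sigma\le\gamma$, then $W$ and $\nabla W$ vanish at $x$, so nothing changes. Otherwise $u-\theta>s-2$, which gives
$$(s+1/2)^2+z^2<q+9/4.\tag{7}$$

*Case $q\ge\xi$.* By (7), $|s|,|z|\le2+q/3$. Since $s-2<u-\theta\le q$, both $\varphi$ and $W$ are at most $5+2q\le7q/\xi$. By (6),
$$\varphi\le\varphi+\lambda W\le14\lambda q/\xi\le\Gamma q .$$
So $P$ has the value and gradient of $\Gamma q+2$, both with and without the wall. Nothing changes.

*Case $q\le-\xi$.* Now (7) gives $|s|,|z|<2$ and $-4<u-\theta<0$. Hence $x\in K$ and $W\le4$. Both $\Gamma q+2$ and $(F-c)/\delta$ are at most $-6\le\varphi-1$. So $F^+$ has the value and gradient of $c+\delta(\varphi+\lambda W)$ at $x$, and the answer was given according to $c+\delta\varphi$.

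Both values lie in $(0,1)$, so their signs and integer digits agree. For a fractional digit of weight $h$, (6) says that the value moves by a multiple of $2h$ plus an error of at most $2h/Q<\xi h/N$. By (5), the digit is unchanged.

A gradient coordinate moves by at most $2\delta\Gamma^3<A/256$, by (1). By (4), it crosses no multiple of $A$. It therefore stays positive, and its digits of weight at least $A$ are unchanged. A digit of weight $h<A$ is unchanged by (4) and (6), since $2h/Q<h/256$. This paragraph needs only $Q\ge2^{10}$. ∎

### B.2 Renewing the State: Lemma 9

We use the identities
$$\varphi=\alpha^2-w+\kappa z,\qquad q=w+2\alpha\sigma+\sigma^2+z^2=r^2(u'-133+4s'^2+4z'^2).$$

**1. Property (I1).** On $K'$ we have $|\sigma|,|z|\le8r$, $|w|\le13r$ and $q\le-r^2$. Thus $K'\subseteq K$, and on $K'$ we have $W=0$ and $\Gamma q+2\le-6$. It follows that
$$F^+=c+\delta\varphi\le c+\delta(\alpha^2+14r)\le c'-6\delta'\qquad\text{on }K'.$$

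**2. Growth away from the selected spot.** Let $V=(F^+-c')/\delta$ and $\rho=|\sigma|+|w|+z^2$. From (2), $\lambda\ge2$ and $W\ge(w-\sigma-2\gamma)_+$, we get
$$V\ge-w-2\gamma|z|-2\gamma,\qquad V\ge w-2\sigma-2\gamma|z|-6\gamma,\qquad V\ge\Gamma q.$$
Put $U=V_++2\gamma|z|+6\gamma$. Then each of $-w$, $w-2\sigma$ and $q$ is at most $U$.

Adding the first two inequalities gives $\sigma\ge-U$. Adding the first and third gives $2\alpha\sigma+z^2\le2U$. Hence $|\sigma|\le2U$, $z^2\le4U$ and $|w|\le5U$, so $\rho\le11U$. Using $2|z|\le1+\rho$, we obtain $\rho\le12V_++84\gamma$. Therefore
$$\rho\ge200\gamma\quad\Longrightarrow\quad V\ge\rho/24\ \text{ and }\ V\ge\Gamma q_+.\tag{8}$$

**3. Property (I2).** Assume $\rho\ge200\gamma$. The definition of $v'$ gives
$$4+|u'|+z'^2\le137+2\rho/r^2\le3\rho/r^2,$$
$$r^2(u'+s'^2+z'^2+3)=q-\tfrac34(\sigma^2+z^2)+136r^2.$$
If $\sigma^2+z^2\ge196r^2$, the last expression is at most $q$. Otherwise $|\sigma|<14r$ and $|w|\ge199\gamma$, so $|q|\ge136r^2$. In both cases its positive part is at most $2q_+$. By (8),
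$$\frac{\Phi(v')}N\le\frac{3\rho+2\Gamma q_+}{128}\le\frac{74}{128}V<V.$$

Thus $D'\subseteq\{\rho<200\gamma\}$, and this set lies in both $K$ and the selected slab. It contains no earlier probe because $K\subseteq D$. It contains no probe of this phase by Lemma 8.

**4. Property (I3).** The interval $[c'-5\delta',c'+6\delta']$ lies in $[c+\delta/8,c+7\delta/8]$. For $h\ge N\delta$, the old property applies. For $\delta\le h<N\delta$, the distance to $h\mathbb Z\subseteq\delta\mathbb Z$ is at least $\delta/8\ge h/(8N)$. ∎

### B.3 Smoothness: Lemma 10

For $\|v\|>14$, we have $\operatorname{dist}(v,[-4,4]^3)\ge\|v\|/2$ and $\Phi(v)\le4\Gamma\|v\|^2$. By (3), the initial set $D$ lies in $Z$. The later sets $D$ are nested, so all changes occur in $Z$.

Write $\delta_0=\Gamma^{-C}$. All exponents written $O(1)$ below are independent of $C$. Since $N^T\le\Gamma$, all local coordinates of the stage and their gradients are bounded by $\Gamma^{O(1)}$ on $Z$. The same bound holds on $Z$ for each $\nabla P$ and for its Lipschitz constant. The gradient of $E$ is globally $\delta_0\Gamma^{O(1)}$-Lipschitz, and is bounded by $\delta_0\Gamma^{O(1)}$ on $Z$.

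Equation (2) gives
$$\nabla F^+=\tau\nabla F+(1-\tau)\delta\nabla P,\qquad\tau=\tfrac12\big[1+\chi'\big((F-c)/\delta-P\big)\big]\in[0,1].$$
By induction, all gradients are bounded by $\delta_0\Gamma^{O(1)}$ on $Z$. Since $\chi'$ is 1-Lipschitz, on the convex set $Z$ we also have
$$\operatorname{Lip}\nabla F^+\le\max\{\operatorname{Lip}\nabla F,\ \delta\operatorname{Lip}\nabla P\}+\frac{\sup_Z\|\nabla F-\delta\nabla P\|^2}{\delta}.$$
Throughout the stage, $\delta\ge\delta_0/\Gamma$. After $T+1$ updates of this form, the Lipschitz constant is therefore still $\delta_0\Gamma^{O(1)}$. This is at most 1 for large $C$. The extra update is used in the next subsection. ∎

### B.4 One Fixed Objective: Theorem 4(b)

Run the first stage as in the proof of Theorem 2. Suppose a stage has ended in the state $(F,v,c,\delta)$. Mark the parameters of the next stage with hats, and take $\hat k$ sufficiently large in terms of everything constructed so far. Set
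$$\hat v=\Big(4s,\ 4u,\ \hat\Gamma^4\sum_ix_i\Big),\qquad\hat\delta=\hat\Gamma^{-C}.$$
Let $\hat c$ be $c+\delta/3$ rounded down to $\hat\delta\mathbb Z$. Let $\hat E$ be the seed (3) for these parameters, and define
$$\hat F=c+\delta\operatorname{smax}\big((F-c)/\delta,\ (\hat E-c)/\delta\big).$$

**1. Earlier answers are preserved.** Outside $D$ we have $F>c+4\delta$. Also, $F$ dominates the first seed, which grows quadratically in $v$. Hence, for some $\iota>0$ independent of $\hat k$,
$$F\ge c+2\delta+\iota\|v\|^2\qquad\text{outside }D.$$
On the other hand, $\hat E\le c+\delta+\hat\Gamma^{10-C}\|v\|^2$. For large $\hat k$, it follows that $\hat F=F$ outside $D$.

**2. The new state satisfies the invariants.** On $K$ we have $\hat E\ge c\ge F+6\delta$, so $\hat F=\hat E$ there. The set $\hat Z=\{\|\hat v\|\le14\}$ lies in $K$, which gives (I1). Since $\hat F\ge\hat E$, we have $\hat D\subseteq\hat Z\subseteq D$, which gives (I2).

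For (I3), use $\operatorname{dist}(c+\delta/3,h\mathbb Z)=h/3$ when $h\le\delta$. For larger $h$, use step 4 of Appendix B.2 and $\hat N\ge N$.

**3. Smoothness is preserved.** For large $\hat k$, the gradient of $(\hat E-c)/\delta$ has norm and Lipschitz constant at most 1 on the old set $Z$. Forming $\hat F$ is therefore covered by the extra update in Appendix B.3. The new stage acts only on $\hat Z$, where it starts from $\hat E$, so the estimate of Lemma 10 applies there. Every function constructed lies in $\mathcal S_d$.

**4. The limit.** These functions increase, have 1-Lipschitz gradients, and agree outside the first set $D$. They therefore converge locally uniformly to some $F_\infty\in\mathcal S_d$. Each probed point has a neighborhood on which the sequence is eventually constant. Hence $F_\infty$ produces the entire transcript.

Let $(F,v,c,\delta)$ be the state at the end of any stage, after $n$ probes in total. All later levels are at most $c+\delta$, so $\min F_\infty\le c+\delta$. The report $z_n$ lies outside $D$, so $F_\infty(z_n)>c+4\delta$. Its gap thus exceeds $3\delta\ge3\Gamma^{-C-1}$.

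Finally, $n\ge kT=\Omega(k^3/\log k)$, so $\log\Gamma=O(k^2)=O((n\log n)^{2/3})$. This proves the bound at the end of every stage. ∎
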